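# Community structure and faction formation in directed signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morrison and Gabbay found that structural balance dynamics, started from an undirected signed block model, ends in mixed factions, factions sorted by identity, or harmony, and that the detectability and sociality transitions of the initial spectrum separate these outcomes. We remove the assumption that ties are reciprocated. For any degree of reciprocity, we prove that the three regimes persist, locate their boundaries exactly, and compute the blow-up time and the composition of the factions. The undirected formulas are a special case. Their coincidence with spectral detectability fails at every other reciprocity: sorting begins strictly above the detectability threshold of the symmetrized network and strictly below the value given by the undirected formula.

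## I. Introduction

Signed networks record both friendship and hostility. Structural balance theory holds that their ties adjust until the nodes form at most two internally friendly, mutually hostile factions. For a symmetric matrix of ties $Y$, the equation $dY/dt=Y^2$ realizes this process, and the signs of the leading eigenvector of $Y(0)$ give the factions [1,2].

Morrison and Gabbay [3] started this equation from a block model with two identity groups. Let $N$ be the number of nodes, $\sigma^2$ the average tie variance, $\mu$ the mean tie, and $\nu$ half the difference between the mean ingroup and outgroup ties. They derived the signal eigenvalues $\nu N+\sigma^2/\nu$ and $\mu N+\sigma^2/\mu$. They concluded that mixed factions give way to sorted ones at $\nu=\sigma/\sqrt N$, and to harmony at $\mu=\sigma/\sqrt N$. They left directed ties as a direction for future work.

Observed signed ties are often unreciprocated [4]. For such networks $dY/dt=Y^2$ generically fails to produce balance [5,6]. Traag, Van Dooren, and De Leenheer [5] therefore proposed $dY/dt=YY^T$, integrated it, and proved convergence to balance for generic initial conditions (see [7] for a review). Their result does not say which factions a random network produces. We treat the family

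$$\frac{dY}{dt}=\alpha\,YY^T+(1-\alpha)\,Y^TY,\qquad 0\le\alpha\le1. \tag{1}$$

The first term draws together nodes that judge others alike, and the second draws together nodes that are judged alike. On undirected networks, Eq. (1) is the equation studied in [3].

We use a block model in which the two ties of a pair have correlation $\rho\in(-1,1]$ (Sec. II). The outcome of Eq. (1) is no longer given by an eigenvector of the initial network. It is given by the maximizer of a quadratic form on vector-valued functions, and this form is linear in the network (Sec. III). From it we calculate the blow-up time and the overlap of the factions with the identity groups (Sec. IV). The critical signal $\nu_*=\mu_*$ solves two scalar equations. For every $\rho<1$ it satisfies (Sec. V)

$$\sigma\sqrt{\frac{1+\rho}{2N}}<\nu_*<\frac{\sigma}{\sqrt N}. \tag{2}$$

The left side is the detectability threshold of the symmetrized network. The right side is the threshold of [3], and also the point at which an elliptic random matrix acquires an outlier [8]. Theorem 3 gives the outcome above, at, and below the transition (Sec. VI). The appendices contain the random matrix arguments.

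For symmetric matrices, the outlier and its overlap are classical [9,10]. Chen and Kunisky [11] treat the entries and rounding of the outlier eigenvector, and Knowles and Yin [12] treat edge eigenvectors without a signal. That approximate eigenvectors have Gaussian entries was shown for random regular graphs by Backhausz and Szegedy [13]. The new case here is $\rho<1$, for which, to our knowledge, neither the threshold nor the faction composition had been determined.

## II. Generating directed community structure

### A. Stochastic block model

Split the nodes into groups $G_1,G_2$ of size $N/2$. The dyads $(A_{ij},A_{ji})$, $i<j$, are independent and take values in $[-1,1]^2$. Ingroup dyads share one law and outgroup dyads another. Both laws may depend on $N$, and both are invariant under exchanging the two ties. Self-ties are arbitrary numbers in $[-1,1]$. The model of [3] has $A_{ij}=A_{ji}\in\{0,\pm1\}$.

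Write the mean ingroup and outgroup ties as $\mu+\nu$ and $\mu-\nu$. Let $s_{in}^2,s_{out}^2$ be the variances of $(A_{ij}+A_{ji})/2$, with average $s^2$. Let $k_{in}^2,k_{out}^2$ be the variances of $(A_{ij}-A_{ji})/2$, with average $k^2$. Then

$$\sigma^2=s^2+k^2,\qquad \rho=\frac{s^2-k^2}{\sigma^2},\qquad \kappa:=\frac ks=\sqrt{\frac{1-\rho}{1+\rho}}.$$

We make two assumptions as $N\to\infty$.

**(H1)** We have $s^2\ge N^{-1/8}$. The ratios $s_{in}/s$ and $s_{out}/s$ have positive limits, and $k_{in}/s$ and $k_{out}/s$ have finite limits.

**(H2)** For an ingroup dyad, $\operatorname{Var}(A_{ij}+A_{ji}\mid A_{ij}-A_{ji})\ge N^{-1/2}$ with probability bounded away from zero.

From now on $\kappa$ and $\rho$ denote their limits. Assumption (H1) allows unequal ingroup and outgroup densities, and allows both to vanish. Assumption (H2) is used only to exclude an exact degeneracy in the mixed regime. It follows from (H1) for undirected networks, and for $\{0,\pm1\}$ ties drawn independently in the two directions.

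Limits of random quantities are in probability, and "whp" means with probability tending to one. Positive constants $c,C$ do not depend on $N$.

### B. Adjacency matrix decomposition

Rescaling $Y(0)$ changes only the units of time and tie strength, so we take

$$Y(0)=X:=\frac{A}{s\sqrt N}=\Theta+W+\Delta,\qquad \Theta=\theta_Hu_Hu_H^T+\theta_Cu_Cu_C^T .$$

The *signal vectors* are $u_H=N^{-1/2}(1,\dots,1)^T$ and $u_C=N^{-1/2}(1,\dots,1,-1,\dots,-1)^T$. Their strengths are

$$\theta_H=\mu\sqrt N/s,\qquad \theta_C=\nu\sqrt N/s.$$

The noise $W$ is centered with zero diagonal, and $\Delta$ is diagonal with $\|\Delta\|\to0$. We assume that $\theta_H$ and $\theta_C$ converge in $[-\infty,\infty]$, and write $\theta$ for the larger limit.

## III. Structural balance dynamics

Split $X=S+K$ into symmetric and antisymmetric parts. For $t>0$ with $t\|K\|<\pi$, define

$$D_t=K\coth(tK),\qquad B_t=\frac{K}{\sinh(tK)},\qquad \varphi_x=tB_te^{(2x-1)tK}\quad(0\le x\le1).$$

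Where $K$ has eigenvalue $i\omega$, the symmetric matrices $D_t$ and $B_t$ have eigenvalues $\omega\cot\omega t$ and $\omega/\sin\omega t$. Both are read as $1/t$ at $\omega=0$.

On $\mathcal H=L^2([0,1];\mathbb R^N)$, put

$$q_X(f)=2\iint_{x'<x}f(x)^TXf(x')\,dx'dx,\qquad \lambda(X)=\sup_{\|f\|=1}q_X(f).$$

For $w\in\mathbb R^N$, let $f_w(x)=\varphi_xw$. Then $\int f_w=w$, and $\|f_w(x)\|$ does not depend on $x$.

**Lemma 1.** *For $f\in\mathcal H$ and $w=\int f$,*

$$q_X(f)-\frac{\|f\|^2}{t}\le w^T(S-D_t)w-\Big(\frac1t-\frac{\|K\|}{\pi}\Big)\|f-f_w\|^2, \tag{3}$$

*with equality if $f=f_w$.*

*If $\lambda(X)>0$, the solution of Eq. (1) blows up at $t^*=1/\lambda(X)$. This is the first time at which $D_t-S$ is singular, and $t^*\|K\|<\pi$. The maximizers of $q_X$ are the unit functions $f_w$, taken at $t=t^*$, with $w\in\ker(D_{t^*}-S)$. If this kernel is a line and $f$ is a maximizer, then*

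$$(t^*-t)\,Y(t)\to yy^T\quad\text{as }t\uparrow t^*,\qquad y=f(\alpha). \tag{4}$$

The rotating frame used in the proof comes from [5]. The connection between Riccati equations and quadratic functionals is classical [14].

*Proof.* The form $q_X$ belongs to the symmetric operator

$$(Lf)(x)=Sw+K\Big(\int_0^xf-\int_x^1f\Big).$$

Direct integration shows that $(L-1/t)f_w$ is the constant function $(S-D_t)w$. The function $f_0=f-f_w$ has mean zero, so the left side of (3) equals

$$w^T(S-D_t)w+q_X(f_0)-\|f_0\|^2/t.$$

Let $F_0$ be the primitive of $f_0$ with mean zero. Then $q_X(f_0)=2\int f_0^TKF_0$. Since $F_0$ is periodic, Wirtinger's inequality gives $\|F_0\|\le\|f_0\|/2\pi$. This proves (3).

The right side of Eq. (1) is symmetric, so the antisymmetric part of $Y$ remains $K$. With $\beta=2\alpha-1$, write $Y=K+e^{\beta tK}Qe^{-\beta tK}$. Then Eq. (1) becomes $Q'=Q^2-K^2$ with $Q(0)=S$. The identities

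$$D_t'=-B_t^2,\qquad B_t'=-D_tB_t,\qquad D_t^2-B_t^2=K^2,$$

together with $D_t,B_t=I/t+O(t)$, show that its solution is

$$Q(t)=B_t(D_t-S)^{-1}B_t-D_t .$$

The matrix $D_t-S$ is positive definite for small $t$ and is strictly decreasing. If $K\ne0$, its least eigenvalue tends to $-\infty$ as $t\|K\|\uparrow\pi$. If $K=0$, the hypothesis $\lambda(X)>0$ says that $S$ has a positive eigenvalue. In both cases there is a first singular time $t^*$, at which $Q$ blows up. Applying (3) at $t^*$ identifies $\lambda(X)$ and the maximizers.

If a unit vector $w$ spans the kernel, the least eigenvalue of $D_t-S$ is $(t^*-t)\|B_{t^*}w\|^2+O((t^*-t)^2)$. This gives (4). ∎

## IV. Calculation of blow-up times and overlaps

Let $\omega$ have the semicircle law on $[-2\kappa,2\kappa]$, and let $\langle\cdot\rangle$ denote averaging over $\omega$. When $\kappa=0$ we take $\omega=0$ and $\pi/(4\kappa)=\infty$. For finite $t$ with $0<t\le\pi/(4\kappa)$, set

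$$d_t(\omega)=\omega\cot\omega t,\qquad F_t(g)=\Big\langle\frac1{d_t-g}\Big\rangle-g\qquad\big(g<d_t(2\kappa)\big).$$

The function $F_t$ is strictly convex. Its derivative increases from $-1$ to $+\infty$, because $d_t(\omega)-d_t(2\kappa)\le C(2\kappa-|\omega|)$. Hence it has a unique minimizer $g_t$.

Let $\mathsf z$ be a semicircular variable of variance one, free from $\omega$ under a trace $\tau$. We use the following results of Biane [15]. The law of $\mathsf z-d_t(\omega)$ has a density, and the right endpoint of its support is $E(t)=F_t(g_t)$. For $g<g_t$, put

$$h=\frac1{d_t-g},\qquad \mathsf r=\big(F_t(g)+d_t(\omega)-\mathsf z\big)^{-1}.$$

Then every continuous function $\chi$ satisfies

$$\tau[\chi(\omega)\mathsf r]=\langle\chi h\rangle,\qquad \tau[\chi(\omega)\mathsf r^2]=\frac{\langle\chi h^2\rangle}{1-\langle h^2\rangle}. \tag{5}$$

The second identity follows from the first by differentiating in $g$.

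Since $\partial_td_t\le-t^{-2}$, the edge $E(t)$ increases strictly and continuously from $-\infty$. For $\kappa>0$ it is positive at $t=\pi/(4\kappa)$, because $E(t)>-d_t(2\kappa)$. For $\kappa=0$ it equals $2-1/t$. So $E$ has a unique zero $T$. Equivalently, exactly one pair $(T,g_*)$ with $0<T<\pi/(4\kappa)$ and $g_*<d_T(2\kappa)$ solves

$$\Big\langle\frac1{\omega\cot\omega T-g_*}\Big\rangle=g_*,\qquad \Big\langle\frac1{(\omega\cot\omega T-g_*)^2}\Big\rangle=1. \tag{6}$$

The first equation shows that $g_*>0$. We define the critical strength

$$\theta_*=1/g_* .$$

Suppose that $\theta_*<\theta<\infty$. As $t$ runs from $0$ to $T$, the value $F_t(1/\theta)$ increases strictly from $-1/\theta$ to a positive number. Hence there is a unique $t_\theta\in(0,T)$ such that

$$\langle h\rangle=\frac1\theta,\qquad h(\omega)=\frac1{\omega\cot\omega t_\theta-1/\theta}. \tag{7}$$

Comparison with (6) gives $\langle h^2\rangle<1$, so (5) applies with $g=1/\theta$. With $\psi=h\,\omega/\sin\omega t_\theta$, define

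$$m_x=\sqrt{1-\langle h^2\rangle}\;\frac{\big\langle\psi\cos\big((2x-1)\omega t_\theta\big)\big\rangle}{\langle\psi^2\rangle^{1/2}},\qquad 0\le x\le1. \tag{8}$$

Because $|\omega|t_\theta<\pi/2$, we have $0<m_x<1$. For $\theta\le\theta_*$ we set $t_\theta=T$.

## V. Transition boundaries

Theorem 3 below places the transitions at $\nu_*=\mu_*=s\theta_*/\sqrt N$. We first compare this value with the spectral thresholds.

**Proposition 2.** *If $\kappa=0$, then $\theta_*=1$. If $\kappa>0$, then*

$$1<\theta_*\le\sqrt{1+\pi^2\kappa^2/16},\qquad \theta_*\ge\tfrac13\,\kappa\arctan\kappa .$$

Since $\sigma=s\sqrt{1+\kappa^2}$, this proves (2).

*Proof.* Let $d=d_T$ and $h=1/(d-g_*)$. By (6), $\operatorname{Var}h=1-g_*^2$. Thus $\theta_*\ge1$, with equality exactly when $\kappa=0$.

Let $\kappa>0$. The operator

$$(\mathcal Dh)(\omega)=\kappa\Big\langle\frac{h(\omega)-h(\omega')}{\omega-\omega'}\Big\rangle_{\omega'}$$

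annihilates constants and sends each orthonormal Chebyshev polynomial $U_n(\omega/2\kappa)$ to $U_{n-1}(\omega/2\kappa)$. Hence $\operatorname{Var}h=\langle(\mathcal Dh)^2\rangle$. Since $d$ is even, averaging over $\pm\omega'$ gives

$$(\mathcal Dh)(\omega)=\kappa\,h(\omega)\Big\langle h(\omega')\,\omega\,\frac{d(\omega')-d(\omega)}{\omega^2-\omega'^2}\Big\rangle_{\omega'} .$$

We have $d(\omega)=1/T-\sum_{n\ge1}a_n\omega^{2n}$, with all $a_n>0$ and $a_1=T/3$. The factor multiplying $h(\omega')$ therefore increases in absolute value with $|\omega|$ and $|\omega'|$. It is bounded by its value at $\omega=\omega'=\pi/(2T)$, which is $-d'(\pi/(2T))/2=\pi/4$. So $|\mathcal Dh|\le(\pi\kappa/4)g_*h$, and

$$1-g_*^2\le(\pi\kappa/4)^2g_*^2.$$

This is the upper bound.

The same series gives $d(\omega)-g_*\ge T(4\kappa^2-\omega^2)/3$. Since $\langle(4\kappa^2-\omega^2)^{-1}\rangle=1/(2\kappa^2)$, we obtain $\theta_*\ge2T\kappa^2/3$. Finally, $\|\mathsf z\|=2$ gives $0=E(T)\le2-d(2\kappa)$, which means $2\kappa T\ge\arctan\kappa$. ∎

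## VI. Behavioral regimes

### A. The three outcomes

When $\theta>\theta_*$, we assume that one of $\theta_H,\theta_C$ exceeds the other by at least a positive constant for all large $N$. Its signal vector is called *leading* and is denoted by $u$. When $\theta\le\theta_*$, neither vector is called leading.

**Theorem 3.** *Assume (H1) and (H2), and fix $\alpha\in[0,1]$. Whp the solution of Eq. (1) blows up at a finite time $t^*$ and satisfies (4) for a unit vector $y$ with $o(N)$ zero coordinates. Thus all but $o(N)$ nodes end in a balanced network, with factions given by the signs of $y$.*

*Let $n_a$ be the fraction of $G_a$ on which $y_i>0$. For a suitable choice of the overall sign of $y$, the following hold.*

1. ***Mixed regime.*** *If $\theta\le\theta_*$, then $t^*\to T$ and $(n_1,n_2)\to(\frac12,\frac12)$.*
2. ***Assortative regime.*** *If $\theta>\theta_*$ and $u=u_C$, then $t^*\to t_\theta$ and $(n_1,n_2)\to(p,1-p)$.*
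3. ***Prosocial regime.*** *If $\theta>\theta_*$ and $u=u_H$, then $t^*\to t_\theta$ and $(n_1,n_2)\to(p,p)$.*

*Here, with $\Phi$ the standard normal distribution function,*

$$p=\Phi\Big(\frac{m_\alpha}{\sqrt{1-m_\alpha^2}}\Big)>\frac12 .$$

*For $\theta=\infty$, read $t_\theta=0$ and $p=1$.*

For undirected ties we have $s=\sigma$, and Eqs. (6)–(8) give

$$\theta_*=1,\qquad 1/T=2,\qquad 1/t_\theta=\theta+1/\theta,\qquad p=\Phi\big(\sqrt{\theta^2-1}\big).$$

Multiplying the inverse times by $\sigma\sqrt N$ recovers the band edge and the signal eigenvalues of [3].

At any reciprocity, the signed assortativity defined in [3] tends to $(2p-1)^2$ in the assortative regime. It rises continuously from zero at $\theta_*$. Complete sorting requires $\theta=\infty$.

### B. Entries of near-maximizers

Assume $\theta<\infty$ and put $t=t_\theta$. Let $\Theta^+$ be the positive part of $\Theta$, and let $X^+=\Theta^++W$.

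For $y\in\mathbb R^N$ and a group $G$, let $\mathcal L_G(y)$ be the empirical law of $(\sqrt Ny_i)_{i\in G}$. Distances between laws are quadratic Wasserstein distances, so $\mathcal L_G$ is $\sqrt2$-Lipschitz. A subscript $G$ or $J$ on a vector or function restricts it to that set of nodes.

Given constants $c_0,C_0>0$, call $f\in\mathcal H$ *$\varepsilon$-regular* if it lies within $\varepsilon$ of a $C_0$-Lipschitz function $\hat f$ with the following property, where $\hat w=\int\hat f$.

- **Case $\theta\le\theta_*$.** For $y=\hat w$, for every $y=\hat f(x)$, and for both groups, $\mathcal L_G(y)$ is within $\varepsilon$ of some centered normal law with variance in $[c_0,3]$.
- **Case $\theta>\theta_*$.** For one choice of sign, every $x$, and both groups, $\mathcal L_G(\hat f(x))$ is within $\varepsilon$ of $\mathcal N(\pm m_x\sqrt Nu_i,\,1-m_x^2)$, where $i\in G$. Also $|v^T\hat w|\le\varepsilon$ for the nonleading signal vector $v$.

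In both cases, $|v^T\int f|\le2\varepsilon$ for every nonleading signal vector $v$.

Call $f$ *$\eta$-optimal* for a matrix $X'$ if $\|f\|\le1$ and $q_{X'}(f)\ge1/t-\eta$.

**Proposition 4.** *We have $\lambda(X^+)\to1/t$. There are $c_0,C_0$ such that, for every $\varepsilon>0$, there is $\eta>0$ for which whp all $\eta$-optimal functions for $X^+$ are $\varepsilon$-regular.*

The appendices prove this. Appendix B also shows that $\|W\|\le C$ whp, whatever the value of $\theta$.

### C. Proof of Theorem 3

*Blow-up time.* Let $\theta<\infty$. Adding a symmetric matrix $H$ to $X$ adds $w^THw$ to $q_X(f)$, where $w=\int f$. Hence $q_X\le q_{X^+}+o(1)$ on the unit ball.

Conversely, let $f$ maximize $q_{X^+}$. Subtract from $f$ the constant function equal to the projection of $w$ onto the nonleading signal vectors. This does not increase the norm, and by Proposition 4 it changes $f$ by $o(1)$. On the resulting function, $q_X$ and $q_{X^+}$ agree up to $o(1)$. Therefore $\lambda(X)\to1/t_\theta$, and Lemma 1 gives $t^*\to t_\theta$.

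*Faction composition.* It follows that every maximizer $f$ of $q_X$ is $o(1)$-optimal for $X^+$. So for each fixed $\varepsilon$, whp all maximizers are $\varepsilon$-regular. By Lemma 1, $f'=2t^*Kf$, so $f$ is $2\pi$-Lipschitz. Two uniformly Lipschitz functions at distance $\varepsilon$ in $L^2$ differ pointwise by $O(\varepsilon^{2/3})$.

Thus the empirical laws of $y=f(\alpha)$ approach the normal laws in the definition of regularity. Their variances are bounded below. This gives the limits of $(n_1,n_2)$ and shows that $y$ has $o(N)$ zero coordinates.

*The kernel is a line.* If $\theta>\theta_*$, a kernel of dimension at least two would contain some $w\ne0$ with $u^Tf_w(\alpha)=0$. This contradicts $m_\alpha>0$.

For $\theta\le\theta_*$ we adapt the minor argument of Tao and Vu [16]. Delete the first row and column of $D_t-S$. Let $t'$ be the first time at which this minor is singular, and choose a null vector $w'$, extended by $w'_1=0$. Both can be chosen as functions of $K$ and $(S_{ij})_{i,j\ge2}$. If there is no such time, set $w'=0$.

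Suppose that $\ker(D_{t^*}-S)$ has dimension at least two. It then contains a nonzero vector vanishing at node 1, so $t'=t^*$. Since $D_{t^*}-S$ is positive semidefinite, $w'$ lies in its kernel. In particular,

$$\sum_{j\ge2}S_{1j}w'_j=(D_{t'}w')_1. \tag{9}$$

Outside an event of probability $o(1)$, regularity of the maximizers shows that $w'$ has $o(N)$ zeros. By (H2), there are then at least $cN$ indices $j$ with $w_j'\ne0$ and $\operatorname{Var}(A_{1j}+A_{j1}\mid K_{1j})\ge N^{-1/2}$.

Condition on $K$ and $(S_{ij})_{i,j\ge2}$. This fixes those indices and the right side of (9), while the terms on the left remain independent. Each of the $cN$ selected terms has largest atom at most $1-N^{-1/2}/16$. The Kolmogorov–Rogozin inequality [17] bounds every atom of a sum of independent variables by $C(\sum_j(1-p_j))^{-1/2}$, where $p_j$ is the largest atom of the $j$th term. So (9) has conditional probability $O(N^{-1/4})$, and whp the kernel is a line.

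*Infinite signal.* Let $\theta_1\to\infty$ be the leading strength. Testing $q_X$ on the constant function $u$ gives $t^*\to0$. Hence $D_{t^*}=I/t^*+o(1)$ and $\varphi_\alpha=I+o(1)$. Every unit kernel vector $w$ therefore satisfies $w^TSw\ge u^TSu-o(1)$.

Let $P$ project onto the two signal vectors. A variance calculation gives $\|PWP\|\to0$. With $v$ the nonleading vector and $w_\perp=(I-P)w$, we obtain

$$c\,(v^Tw)^2+\theta_1\|w_\perp\|^2\le3\|W\|\,\|w_\perp\|+o(1).$$

So every unit kernel vector is within $o(1)$ of $\pm u$. The kernel is a line, and $y$ has the sign pattern of $\pm u$ outside $o(N)$ nodes. ∎

## VII. Discussion

### A. Structure

Applying Theorem 3 to $(A+A^T)/2$ shows that its leading eigenvector detects a leading signal as soon as $\theta>1$. With directed ties there is therefore a window $1<\theta\le\theta_*$ in which the identity groups are detectable, yet the dynamics splits each of them evenly.

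The window is narrow when the two ties of a dyad are independent. Numerical evaluation of (6) at $\kappa=1$ gives $\theta_*\approx1.02$, or $\nu_*\approx0.72\,\sigma/\sqrt N$. By Proposition 2, the window grows without bound as $\rho\to-1$. An observer can discard the antisymmetric part of the network, but the dynamics feeds it back through the term $-K^2$.

### B. Dynamics

The boundaries and the blow-up time do not depend on $\alpha$. The composition of the factions does. By (8), sorting is sharpest at $\alpha=1/2$, where opinions given and received carry equal weight.

The theorem does not cover networks sparser than (H1) permits, or two supercritical signals whose strengths differ by $o(1)$. Dynamics with bounded tie strengths also remain open.

## Appendix A: Gaussian networks

We first prove Proposition 4 with $X^+$ replaced by $\widetilde X=\Theta^++Z+K$. Here $Z$ is symmetric, $K$ is antisymmetric, and their upper triangular entries are independent centered Gaussians. Above the diagonal, the variances are $s_{in}^2/(s^2N)$ or $s_{out}^2/(s^2N)$ for $Z$, and $k_{in}^2/(s^2N)$ or $k_{out}^2/(s^2N)$ for $K$. The diagonal of $Z$ has twice the ingroup variance. Exchangeability of the dyads implies that $Z+K$ and $W$ have the same covariances off the diagonal.

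### 1. Free limit

Theorem 2.10 of [18] concerns independent centered self-adjoint Gaussian matrices $H$ with $\|\mathbb EH^2-I\|\to0$, whose entry covariance matrices have norm $o(\log^{-3}N)$. It states that the norms and normalized traces of polynomials in them converge, almost surely and in expectation, to those of free semicircular variables. Thus $(Z,iK)$ converges in this sense to $(\mathsf z,\omega)$. When $\kappa=0$, we simply have $\|K\|\to0$.

The law of $(Z,K)$ is invariant under orthogonal changes of basis within each group, and under exchanging the groups. So for any polynomial $\Pi$ in these matrices, $\mathbb E\Pi$ is a multiple of the identity. For signal vectors $v,v'$, it follows that

$$v^T\Pi v'\to\tau(\Pi)\,v^Tv',\qquad \|(\Pi v)_G\|^2\to\tfrac12\tau(\Pi^*\Pi). \tag{A1}$$

Indeed, the symmetries give these limits in expectation, and the Gaussian Poincaré inequality bounds the variances by $O(1/N)$. Uniform polynomial approximation extends these facts to the functions of $K$ and the resolvents used below.

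Put $t=t_\theta$, $M_0=Z-D_t$, and $M=M_0+\Theta^+$. Whp $t\|K\|<\pi/2$. Then the matrices $\varphi_x$ have singular values in $[1,2]$ and are uniformly Lipschitz in $x$.

We show below that $\lambda_{\max}(M)\to0$. By (3), this gives $\lambda(\widetilde X)\to1/t$. It also shows that, for small fixed $\eta$, whp every $\eta$-optimal $f$ and its mean $w$ satisfy

$$w^TMw\ge-\eta,\quad \|f-f_w\|=O(\sqrt\eta),\quad \|\varphi_xw\|=1+O(\sqrt\eta),\quad \tfrac13\le\|w\|\le1. \tag{A2}$$

We take $\hat f=f_w$. By Lipschitz continuity, it suffices to verify the required properties on a fixed, sufficiently fine grid of values of $x$.

### 2. Above the transition

Here $E(t)<0$, so $R=-M_0^{-1}$ is positive definite and bounded whp. We have

$$-M=R^{-1/2}\big(I-R^{1/2}\Theta^+R^{1/2}\big)R^{-1/2}.$$

By (5), (7), and (A1), the vectors $R^{1/2}u_H$ and $R^{1/2}u_C$ are asymptotically orthogonal, with squared norms tending to $1/\theta$. The middle factor therefore has one eigenvalue tending to zero, with eigenvector asymptotically parallel to $R^{1/2}u$. Its other eigenvalues are at least a positive constant.

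Hence $\lambda_{\max}(M)\to0$, and (A2) puts $w$ within $O(\sqrt\eta)$ of a bounded multiple of $Ru$. In particular, $v^Tw=O(\sqrt\eta)$ for the nonleading vector $v$. Also, $f_w(x)$ is within $O(\sqrt\eta)$ of $\pm y_x$, where

$$y_x=\varphi_xRu/\|\varphi_xRu\|.$$

Equations (5) and (A1) give

$$u^Ty_x\to m_x,\qquad v^Ty_x\to0,\qquad \|(y_x)_G\|^2\to\tfrac12.$$

The law of $y_x$ is invariant under the orthogonal maps of each group that fix constant vectors. On each group, $y_x$ is therefore a constant plus a uniformly oriented vector with sum zero. Represent the latter as a rescaled Gaussian vector with its average removed. The law of large numbers then gives $\mathcal L_G(y_x)\to\mathcal N(m_x\sqrt Nu_i,1-m_x^2)$. Taking $\eta$ small proves regularity.

### 3. At and below the transition

*Removing the signal.* Now $t=T$ and $\lambda_{\max}(M_0)\to0$. Fix $g<g_*$, and set

$$\xi=F_T(g)>0,\qquad \gamma=\langle(d_T-g)^{-1}\rangle=\xi+g<g_*,\qquad b=1/\gamma-\theta_*>0.$$

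Let $P$ project onto the signal vectors. By (5) and (A1), $P(\xi-M_0)^{-1}P=\gamma P+o(1)$. Since $0\le\Theta^+\le(\theta_*+o(1))P$, this implies

$$M_0\le M\le M+bP\le M_0+P/\gamma+o(1)\le\xi+o(1).$$

As $g\uparrow g_*$, the identities $F_T(g_*)=F_T'(g_*)=0$ give $\xi=o(g_*-g)$, while $b\sim(g_*-g)/g_*^2$. Thus $\xi\to0$ and $\xi/b\to0$.

It follows that $\lambda_{\max}(M)\to0$. Moreover, (A2) gives $b\|Pw\|^2\le\xi+\eta+o(1)$. For any $\eta'>0$, choosing first $g$ and then $\eta$ therefore ensures

$$w^TM_0w\ge-\eta'. \tag{A3}$$

*Normality.* Let $\mathcal U_\delta$ be the span of the eigenvectors of $M_0$ with eigenvalue at least $-\delta$. By (A3), $w$ lies within $\sqrt{2\eta'/\delta}$ of $\mathcal U_\delta$. The limiting spectral law has no atoms, so whp $\dim\mathcal U_\delta/N$ is as small as we wish when $\delta$ is small.

Let $\varphi$ be $I$ or one of the $\varphi_x$. The law of the subspace $\varphi\,\mathcal U_\delta$ is unchanged by an independent Haar rotation $O$ of the two groups. Let $\Gamma(y)$ be the distance from $\mathcal L_G(y)$ to $\mathcal N(0,2\|y_G\|^2)$. This function is $2\sqrt2$-Lipschitz.

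For fixed $y$ with $\|y\|\le2$, we have $\mathbb E\Gamma(Oy)=o(1)$. Concentration on the sphere gives $\mathbb P(\Gamma(Oy)>\varepsilon/4)\le e^{-c\varepsilon^2N}$ for large $N$. As in Milman's proof of Dvoretzky's theorem (see [19]), take a union bound over a net of size $(C/\varepsilon)^{\dim\mathcal U_\delta}$. For small $\delta$, whp $\Gamma\le\varepsilon/2$ throughout the ball of radius two in $\varphi\,\mathcal U_\delta$. Taking $\eta'$ small then gives $\Gamma(\varphi w)\le\varepsilon$.

*Positive variance.* By (A2), $2\|(\varphi w)_G\|^2\le3$. It remains to bound this quantity below.

The subspace $U=\{z:(\varphi z)_G=0\}$ has codimension $N/2$ and depends only on $K$. By (H1) we may write $Z=aZ_1+Z_2$, where $a>0$ is fixed and $Z_1$ is a GOE matrix with off-diagonal variance $1/N$, independent of $Z_2$ and $K$.

Let $z$ be a top unit eigenvector of the compression of $M_0$ to $U$, with eigenvalue $\lambda_U$. Let $\zeta$ be the projection of $M_0z$ onto $U^\perp$. Given $K$, $Z_2$, and the compression of $Z_1$ to $U$, the vector $\zeta$ is Gaussian on $U^\perp$ with covariance $a^2I/N$. Whatever its mean, whp $\|\zeta\|^2\ge a^2/3$.

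For $\ell=1/(2\|M_0\|)$,

$$(z+\ell\zeta)^T(M_0-\lambda_U)(z+\ell\zeta)\ge\ell\|\zeta\|^2,\qquad \|z+\ell\zeta\|^2\le\tfrac54 .$$

Since $\lambda_{\max}(M_0)\to0$, whp $\lambda_U\le-c$. For small $\eta'$, (A3) and $\|w\|\ge1/3$ force $\operatorname{dist}(w,U)\ge c'$, where $c'>0$ does not depend on $x$ or $\varepsilon$. Finally, $\|\varphi^{-1}\|\le1$ gives

$$\|(\varphi w)_G\|\ge\operatorname{dist}(w,U)\ge c'.$$

This completes the Gaussian case. ∎

## Appendix B: General tie distributions

### 1. Comparison tools

We use two published results.

*Edge universality* [20, Sec. 2.2.1]. Let $H$ be a deterministic self-adjoint matrix of dimension $O(N)$ plus a sum of independent centered self-adjoint matrices, each of norm $O(N^{-c})$. Suppose that $\|\mathbb E(H-\mathbb EH)^2\|=O(1)$, and that $\operatorname{Var}(v^*Hv')=O(N^{-c})$ uniformly over unit vectors. Let $\widetilde H$ be Gaussian with the same mean and covariance. Then $\lambda_{\max}(H)-\lambda_{\max}(\widetilde H)\to0$, uniformly in the deterministic part.

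*Talagrand's inequality* [21]. A convex $\ell$-Lipschitz function of independent vectors in $[-1,1]^2$ differs from its median by more than $a$ with probability at most $4e^{-ca^2/\ell^2}$.

By (H1), $|W_{ij}|\le2N^{-7/16}$ and $\mathbb EW_{ij}^2=O(1/N)$. Edge universality, applied to the symmetric dilation of $W$, gives $\|W\|\le C$ whp. The diagonal of $Z$ has norm $o(1)$ whp, and we discard it in the comparisons.

Let $\mathcal H_n$ consist of the step functions on $n$ equal intervals, and let $\pi_n$ be the orthogonal projection onto it. Averaging the kernel $1_{x'<x}$ over the $n^2$ squares changes it by $1/(2\sqrt n)$ in $L^2$. Hence, for any matrix $X'$ and any $f,f_1$ in the unit ball,

$$|q_{X'}(f)-q_{X'}(\pi_nf)|\le\frac{\|X'\|}{\sqrt n},\qquad |q_{X'}(f)-q_{X'}(f_1)|\le4\|X'\|\,\|f-f_1\|. \tag{B1}$$

On $\mathcal H_n$, the form $q_{X^+}$ is represented by a symmetric matrix of dimension $nN$, with one independent summand per dyad. The bounds on $W_{ij}$ verify the hypotheses of edge universality. Letting $N\to\infty$ and then $n\to\infty$, we obtain $\lambda(X^+)\to1/t$ from Appendix A.

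### 2. Small sets of nodes

Fix $\varepsilon_1>0$, and call a set of nodes $J$ *small* if $|J|\le N^{6/7}$. The squares of normal variables with bounded mean and variance are uniformly integrable. So an $\varepsilon$-regular function satisfies $\|f_J\|\le2\varepsilon+o(1)$ for every small $J$.

By Appendix A, there is therefore $b>0$ such that whp every $b$-optimal function for $\widetilde X$ has $\|f_J\|^2\le\varepsilon_1$ for all small $J$. This $b$ does not depend on $n$. Define

$$\Lambda_J(X')=\max_{f\in\mathcal H_n,\ \|f\|=1}\big[q_{X'}(f)+b\|f_J\|^2\big].$$

Treating the $b$-optimal functions and the others separately gives $\Lambda_J(\widetilde X)\le1/t+b\varepsilon_1+o(1)$. By edge universality, the median of $\Lambda_J(X^+)$ is at most $1/t+2b\varepsilon_1$ for large $N$, uniformly over small $J$.

The function $\Lambda_J(X^+)$ is convex and $O(N^{-7/16})$-Lipschitz in the dyads. It therefore exceeds $1/t+3b\varepsilon_1$ with probability at most $4\exp(-cN^{7/8})$. There are only $\exp(O(N^{6/7}\log N))$ small sets. So whp every $b\varepsilon_1$-optimal $f\in\mathcal H_n$ for $X^+$ satisfies $\|f_J\|^2\le4\varepsilon_1$ for all small $J$.

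Call $f$ *flat* if each coordinate function satisfies $\|f_i\|^2\le N^{-6/7}$. For $f$ in the unit ball, the coordinates that violate this form a small set. Setting them to zero gives the following statement.

**(F)** Whp every $b\varepsilon_1$-optimal $f\in\mathcal H_n$ for $X^+$ is within $2\sqrt{\varepsilon_1}$ of a flat function in the unit ball of $\mathcal H_n$.

### 3. Flat functions

Fix $\varepsilon$, and take the corresponding $\eta$ from Appendix A. Let $\mathcal B$ be the deterministic set of flat functions in the unit ball of $\mathcal H_n$ that are not $\varepsilon$-regular. Whp $q_{\widetilde X}\le1/t-\eta$ on $\mathcal B$. We claim that, for each fixed $n$, whp

$$q_{X^+}\le1/t-\eta/2\quad\text{on }\mathcal B. \tag{B2}$$

We may assume that $\mathcal B$ is nonempty. Choose a $\delta$-net $\mathcal B'\subset\mathcal B$ with at most $(3/\delta)^{nN}$ points. Following Chatterjee's form of the Lindeberg method [22], consider

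$$\Psi(X')=\frac1{aN}\log\sum_{f\in\mathcal B'}e^{aNq_{X'}(f)},$$

where $a>0$ is fixed. It differs from $\max_{\mathcal B'}q_{X'}$ by at most $n\log(3/\delta)/a$.

For flat $f$, the coefficient of $X'_{ij}$ in $q_{X'}(f)$ is at most $2N^{-6/7}$ in absolute value. All third partial derivatives of $\Psi$ are thus $O(a^2N^{2-18/7})$. In both models, the centered entries have third absolute moments $O(N^{-23/16})$.

Replace the dyads by their Gaussian counterparts one at a time. In each Taylor expansion the terms of order one and two have equal expectations, so

$$|\mathbb E\Psi(X^+)-\mathbb E\Psi(\widetilde X)|=O\big(a^2N^{4-18/7-23/16}\big)=O\big(a^2N^{-1/112}\big).$$

Letting $N\to\infty$ and then $a\to\infty$ shows that the expected maxima over $\mathcal B'$ differ by $o(1)$. Both maxima concentrate about their expectations, by Talagrand's inequality and Gaussian concentration. Taking $\delta$ small in (B1) proves (B2).

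### 4. Proof of Proposition 4

With $\varepsilon$ and $\eta$ as above, choose $\varepsilon_1$ so that $2\sqrt{\varepsilon_1}\le\varepsilon/2$ and, whp, $8\|X^+\|\sqrt{\varepsilon_1}\le\eta/8$. This fixes $b$.

Next choose $n$ large and $\eta'$ small. By (B1), whp every $\eta'$-optimal $f$ for $X^+$ has a projection $\pi_nf$ that is $\min(b\varepsilon_1,\eta/8)$-optimal. We can also ensure $\|f-\pi_nf\|\le\varepsilon/2$, because $q_{X^+}(\pi_nf)\le\lambda(X^+)\|\pi_nf\|^2$ forces $\|\pi_nf\|$ close to one.

By (F) and (B1), $\pi_nf$ is within $\varepsilon/2$ of a flat, $\eta/4$-optimal function in $\mathcal H_n$. By (B2), that function is $\varepsilon$-regular. Hence $f$ is $2\varepsilon$-regular. Since $\varepsilon$ was arbitrary, the proposition follows. ∎
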